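# Faster Lifting for the Edge Capacity Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge capacity polytope models one edge of a network loading problem with non-bifurcated routing. Van Hoesel, Koster, van de Leensel and Savelsbergh showed that its lower convex envelope inequalities can be lifted in $O(n^5)$ time, where $n$ is the number of commodities. Atamtürk and Rajan obtained $O(n^3)$ for lifted cover inequalities.

We show that a tight valid inequality with integer coefficients, in which the capacity variable has coefficient $a\ge1$, can be lifted in any prescribed order in $O(na)$ time. As a consequence, all inequalities of a lower convex envelope can be lifted in $O(n^2)$ time together. Under the $\forall\exists$ Strong Exponential Time Hypothesis, no polynomial factor can be saved.

If the order may be chosen, one envelope inequality can be lifted in $O(n\log n+a^2)$ time. For polynomially bounded data, a reduction to $(\min,+)$-convolution and a recent algorithm of Alman and Vassilevska Williams give $O(n^{1.99995})$ time. These two bounds and the conditional lower bound carry over to the up-lifting of minimal covers for the 0–1 knapsack polytope. We also determine exactly which envelope inequalities define facets before lifting.

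## 1 Introduction

In a network loading problem, capacity is bought in integer units on the edges of a network so that given commodities can be routed. If every commodity has to follow one path, the constraint of a single edge is a 0–1 knapsack whose capacity is an integer variable. The convex hull of its solutions is known as the edge capacity polytope, or as the unsplittable flow arc-set polyhedron. Cutting planes for it are commonly generated by fixing most variables, finding an inequality in the remaining ones, and lifting the fixed variables one by one. This paper is about the complexity of the last step.

The first class of facets, the $c$-strong inequalities, is due to Brockmüller et al. [9]. Van Hoesel et al. [16] introduced the more general lower convex envelope inequalities, which include the inequalities that they derive from minimal covers by lifting the capacity variable. Their lifting theorem [16, Theorem 5.3] extends any such inequality to all $n$ commodities in $O(n^5)$ time. Atamtürk and Rajan [5] construct a lifted cover inequality in $O(n^3)$ time if the capacity variable is lifted first (see also the survey [4]). We know of no better earlier bound. Chen et al. [11] lift by dynamic programming in a model with several capacity sizes. For the ordinary knapsack polytope, Zemel [22] up-lifts a minimal cover $S$ in $O(n|S|)$ time, whereas arbitrary sequences of up- and down-lifting steps are $\mathcal{NP}$-hard (Chen and Dai [13]).

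In Section 2 we show that lifting in any order takes $O(na)$ time, where $a$ is the coefficient of the capacity variable in an inequality with integer coefficients. Section 3 applies this to the lower convex envelope on a set $S$ of free items, all of whose inequalities are lifted in $O(n|S|)$ total time. There we also give a necessary and sufficient facet condition for every inequality of the envelope; conditions for two of them were given in [16].

Section 4 studies one particular order, in which $O(n\log n+a^2)$ time suffices for an envelope inequality. For polynomially bounded data, we show that an $O(N^\xi)$ algorithm for $(\min,+)$-convolution reduces this to $\tilde O(n+a^{(8+\xi)/5})$. In Section 5 we prove that, under $\forall\exists$-SETH, a prescribed order does not admit $O((na)^{1-\varepsilon})$ time. Under that hypothesis, the freedom to choose the order therefore changes the exponent. Section 6 transfers the results to the knapsack polytope, where they improve Zemel's bound for one order and show that it is conditionally optimal for prescribed orders.

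## 2 The Lifting Problem for the Edge Capacity Polytope

This section fixes the notation and shows that the whole lifting process can be carried out on a table with $a$ entries.

Let $Q$ be a set of $n$ items with rational demands $d^q>0$, measured in capacity units, and let $\lambda$ be a common denominator of the demands. For a vector $v$ and a set $T$ we write $v(T)=\sum_{q\in T}v^q$. The edge capacity polytope is the convex hull of

$$X=\Big\{(x,f)\in\mathbb Z^+_0\times\{0,1\}^Q:\ x\ge\sum_{q\in Q}d^qf^q\Big\}.$$

For a partition $Q^0,Q^1,S$ of $Q$, let $X(Q^0,Q^1)$ consist of the points of $X$ with $f^q=0$ on $Q^0$ and $f^q=1$ on $Q^1$. Its convex hull has dimension $|S|+1$.

**Definition 2.1** *A* start inequality *is an inequality*

$$ax\ge\sum_{q\in S}b^qf^q-c \tag{1}$$

*with integers $a\ge1$, $b^q$ and $c$, which is valid for $X(Q^0,Q^1)$ and tight at some point of this set. It is* uniform *if all $b^q$ are equal.*

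Put $y^q=f^q$ for $q\in Q^0$ and $y^q=1-f^q$ for $q\in Q^1$. *Maximal lifting* releases the fixed variables one at a time. In each step it adds to the right-hand side the largest multiple of $y^q$ that preserves validity. Every step creates a tight point with $y^q=1$, so a facet of $conv(X(Q^0,Q^1))$ is turned into a facet of $conv(X)$ (cf. Wolsey [21]). Our algorithms apply unchanged if only some of the fixed variables are to be released.

Running times count arithmetic operations, including rounding, on numbers of polynomial encoding length. The data are *polynomially bounded* if $\lambda$, the demands and the coefficients of (1) are at most $n^{O(1)}$ in absolute value. In that case all numbers have $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$.

We first remove the difference between $Q^0$ and $Q^1$, using the substitution behind the shifting theorem of [16] (see also [5]). Let $\delta^q=d^q$ for $q\in Q^0$ and $\delta^q=-d^q$ for $q\in Q^1$. The *residual demand* of a fixed item is

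$$\rho^q=\delta^q-\lfloor\delta^q\rfloor\in[0,1).$$

For $q\in S$ put $y^q=f^q$, $\rho^q=d^q$ and $\beta^q=b^q$. With $x'=x-\sum_{q\notin S}\lfloor\delta^q\rfloor y^q$, the set $X$ is described by

$$x'\ge d(Q^1)+\sum_{q\in Q}\rho^qy^q,\qquad x'\in\mathbb Z,\quad y\in\{0,1\}^Q. \tag{2}$$

The condition $x\ge0$ is implied. A lifting coefficient $\beta^q$ in the new variables corresponds to the coefficient $\beta^q+a\lfloor\delta^q\rfloor$ of $y^q$ in the old ones. We may therefore work with (2).

Suppose that integers $\beta^q$ have been assigned to the items of a set $L\subseteq Q$. Let $I(L)$ denote the inequality $ax'\ge\sum_{q\in L}\beta^qy^q-c$. We call it *valid* if it holds for all solutions of (2) with $y^q=0$ outside $L$. For $m\in\mathbb Z$ define

$$t_L(m)=\max_{T\subseteq L}\left\{\left\lfloor\frac{m+\beta(T)-c}{a}\right\rfloor-d(Q^1)-\rho(T)\right\}. \tag{3}$$

Indexing a table by coefficient values is the idea of Zemel [22]. We combine it with a reduction modulo $a$, in the spirit of Gomory's group relaxation [15].

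**Lemma 2.1** *The functions $t_L$ have the following properties.*

*(i). $t_L$ is non-decreasing, and $t_L(m+a)=t_L(m)+1$.*

*(ii). If $R\cap L=\emptyset$, then $t_{L\cup R}(m)=\max_{T\subseteq R}\{t_L(m+\beta(T))-\rho(T)\}$.*

*(iii). $I(L)$ is valid if and only if $t_L(-1)<0$.*

*(iv). If $S\subseteq L$ and $I(L)$ is valid, then the maximal lifting coefficient of $q\notin L$ equals $\min\{m:t_L(m)\ge\rho^q\}$. It lies in $\{0,\dots,a\}$.*

**Proof.** Statements (i) and (ii) are immediate from (3).

For $x'\in\mathbb Z$ and $T\subseteq L$, call $ax'-\beta(T)+c$ the slack and $x'-d(Q^1)-\rho(T)$ the spare capacity of the pair $(x',T)$. Then $t_L(m)$ is the largest spare capacity of a pair with slack at most $m$. A pair is a solution if and only if its spare capacity is non-negative. As slacks are integers, (iii) follows.

The lifting coefficient of $q$ is the least slack of a pair with spare capacity at least $\rho^q$, which is the formula in (iv). Finally, $t_L(-1)<0\le\rho^q$, and the tightness of (1) gives $t_L(a)\ge t_S(0)+1\ge1>\rho^q$. ■

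**Theorem 2.1** *Maximal lifting of a start inequality, in any prescribed order of $Q^0\cup Q^1$, can be performed in $O(na)$ time.*

**Proof.** Store $t_L(0),\dots,t_L(a-1)$. By Lemma 2.1(i), every value of $t_L$ is then available in constant time. The table for $L=\emptyset$ is given by (3). Add first the items of $S$, and then the fixed items in the prescribed order. The coefficient of a fixed item is read from the table by Lemma 2.1(iv). Each item is added in $O(a)$ time through

$$t_{L\cup\{q\}}(m)=\max\{t_L(m),\ t_L(m+\beta^q)-\rho^q\}.\qquad■$$

## 3 Lower Convex Envelope Inequalities

In this section we bound the capacity coefficients of the inequalities of van Hoesel et al. [16], which gives our first improvement of their lifting theorem. We then characterize the inequalities that define facets.

Let $S=\{1,\dots,s\}$ with $s\ge1$ and $d^1\le\dots\le d^s$. For $0\le k\le s$ put $S_k=\{1,\dots,k\}$ and $W_k=d(Q^1\cup S_k)$. Every edge of the lower convex envelope of the points $(k,\lceil W_k\rceil)$ yields a *lower convex envelope inequality*

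$$ax\ge b\sum_{q\in S}f^q-c,\qquad a,b,c\in\mathbb Z,\quad a\ge1,\quad\gcd(a,b)=1. \tag{4}$$

It is a uniform start inequality. Let $K=\{k:a\lceil W_k\rceil=bk-c\}$, so that $|K|\ge2$.

In [16] the demands in $S$ are first reduced to $(0,1]$, and their integer parts are restored afterwards. This is another substitution for $x$ and does not affect the lifting coefficients. Our time bounds thus cover those shifted inequalities too, including the integer lifted covers of [16, Theorem 6.2].

**Lemma 3.1** *Every inequality (4) has $a\le\min\{|S|,\lambda\}$. The coefficients $a$ of all inequalities of one envelope add up to at most $|S|$.*

**Proof.** Let $k_1=\min K$ and $k_2=\max K$. Then $a$ divides $b(k_2-k_1)$, and hence $k_2-k_1$. These differences add up to $s$ over all edges, which proves both claims about $|S|$.

Now let $a\ge2$. There is a $k\in[k_1,k_2]$ with $bk-c=aj+1$ for some integer $j$. Validity gives $\lceil W_k\rceil>j$, so $W_k\ge j+1/\lambda$. The sequence $W$ is convex and is at most $(bk-c)/a$ at both $k=k_1$ and $k=k_2$. Hence $W_k\le j+1/a$, and $a\le\lambda$. ■

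**Theorem 3.1** *A lower convex envelope inequality can be maximally lifted, in any prescribed order, in $O(n\min\{|S|,\lambda\})$ time. All lower convex envelope inequalities of $X(Q^0,Q^1)$ can be generated and maximally lifted, each in its own order, in $O(n|S|)$ total time.*

**Proof.** Sorting $S$ and computing the envelope take $O(s\log s)$ time. The rest follows from Theorem 2.1 and Lemma 3.1. ■

For $k\in K$ let $z_k=\lceil W_k\rceil-W_k$. An index $i\in\{1,\dots,s-1\}$ is *bridged* by $k\in K\cap\{1,\dots,s-1\}$ if

$$d^{\max\{i,k\}+1}-d^{\min\{i,k\}}\le z_k.$$

Let $0=p_0<p_1<\dots<p_r=s$ consist of $0$, $s$ and the indices that are not bridged by any $k$. Put $p_{-1}=-\infty$ and $p_{r+1}=\infty$. The condition in the next theorem is the interpolation condition of Schoenberg and Whitney [20] for piecewise linear functions.

**Theorem 3.2** *Inequality (4) defines a facet of $conv(X(Q^0,Q^1))$ if and only if $K$ contains numbers $k_0<\dots<k_r$ with $p_{j-1}<k_j<p_{j+1}$ for all $j$. After sorting, this can be tested in $O(|S|)$ time.*

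**Proof.** Call $T\subseteq S$ tight if it is the set of selected free items at a tight point. This means that $k=|T|\in K$ and $d(T)-d(S_k)\le z_k$. Since $x$ is an affine function of $f$ on the face, (4) defines a facet if and only if $(\mu_0,\mu)=0$ is the only solution of

$$\mu_0+\mu(T)=0\qquad\text{for all tight }T. \tag{5}$$

Put $M(k)=\mu_0+\mu(S_k)$. We claim that (5) holds if and only if $M$ vanishes on $K$ and $\mu^i=\mu^{i+1}$ for every bridged $i$.

Assume (5). The sets $S_k$ with $k\in K$ are tight, so $M$ vanishes on $K$. Let $i$ be bridged by $k$. If $i\le k$, then $S_{k+1}\setminus\{i\}$ and $S_{k+1}\setminus\{i+1\}$ are tight. If $i\ge k$, then $S_{k-1}\cup\{i\}$ and $S_{k-1}\cup\{i+1\}$ are tight. In both cases $\mu^i=\mu^{i+1}$.

Conversely, assume the two conditions, and let $T\ne S_k$ be tight with $|T|=k$. Let $l=\min(S_k\setminus T)$ and $u=\max(T\setminus S_k)$. Pairing off the other elements of the two differences gives $d^u-d^l\le d(T)-d(S_k)\le z_k$. Thus $k$ bridges $l,\dots,u-1$, and $\mu$ is constant on $\{l,\dots,u\}$. Hence $\mu_0+\mu(T)=M(k)=0$, which proves the claim.

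So (4) defines a facet if and only if no non-zero function $M$ on $[0,s]$ that is affine on each $[p_j,p_{j+1}]$ vanishes on $K$. Such a function is determined by the $r+1$ values $M(p_j)$.

If (4) defines a facet, there are therefore $k_0<\dots<k_r$ in $K$ for which the linear forms $M\mapsto M(k_j)$ are independent. If $k_j\le p_{j-1}$, the first $j+1$ forms would depend on only $j$ values. Hence $k_j>p_{j-1}$, and symmetrically $k_j<p_{j+1}$.

Now suppose that the numbers $k_j$ exist and that $M\ne0$ vanishes on $K$. Take a maximal interval $l,\dots,u$ of indices with $M(p_j)\ne0$. Strictly between $p_{l-1}$ and $p_{u+1}$, the function $M$ has at most one zero in each $[p_j,p_{j+1}]$ with $l\le j<u$, and no others. But $k_l,\dots,k_u$ are $u-l+1$ such zeros, a contradiction.

The bridged indices are found from the suffix minima of $d^{k+1}-z_k$ and the prefix maxima of $d^k+z_k$ over $K\cap\{1,\dots,s-1\}$. The $k_j$ can then be chosen greedily from left to right. ■

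**Example 3.1** *Let $Q^1=\emptyset$, and let $S$ have demands $0.3,0.4,0.4,0.8$. The only envelope inequality is $2x\ge f^1+f^2+f^3+f^4$. No edge has slope one, so Theorems 5.1 and 5.2 of [16] do not apply. Here $K=\{0,2,4\}$ and $(p_0,p_1,p_2)=(0,3,4)$, so the inequality defines a facet.*

*Let $Q^0=\{5,6\}$ with $d^5=0.35$ and $d^6=0.5$. The table is $(t_S(0),t_S(1))=(0.3,0.9)$. Item 5 receives coefficient 1 and changes the table to $(0.55,0.95)$, after which item 6 receives coefficient 0. In the opposite order, item 6 receives 1 and item 5 receives 0.*

## 4 Lifting in Sorted Order

To obtain a facet, any lifting order will do. In this section we use the *sorted order*, in which the residual demands are non-increasing. Subsection 4.1 shows that items with equal coefficients can then be lifted together. Subsection 4.2 derives an exchange property, which leads to the subquadratic algorithm of Subsection 4.3.

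Let $\mathbb Z_a$ be the group of integers modulo $a$. Put

$$u_L(m)=t_L(m)-m/a,\qquad e^q=\rho^q-\beta^q/a.$$

By Lemma 2.1, $u_L$ is a function on $\mathbb Z_a$, and for $R\cap L=\emptyset$

$$u_{L\cup R}(m)=\max_{T\subseteq R}\{u_L(m+\beta(T))-e(T)\}. \tag{6}$$

### 4.1 Runs of Equal Coefficients

The first lemma is a cyclic version of a known treatment of knapsack items with equal weights or profits (Kellerer and Pferschy [18], Axiotis and Tzamos [6]).

**Lemma 4.1** *Let $u:\mathbb Z_a\to\mathbb Q$, $\omega\in\mathbb Z_a$ and $e_1\le\dots\le e_\ell$ be given, and put $V_j=e_1+\dots+e_j$. Then all values $u'(m)=\max_{0\le j\le\ell}\{u(m+j\omega)-V_j\}$ can be computed in $O(a+\ell)$ time.*

**Proof.** Let $p$ be the order of $\omega$. Start with $J=\{0,\dots,\ell\}$ and, while $|J|>p$, delete the endpoint with the larger value of $V$. Since $V$ is convex, a deleted index has a value at least as large as every remaining one. If anything was deleted, the final interval $J=\{j_0,\dots,j_1\}$ contains all residues modulo $p$. So the maximum may be restricted to $J$.

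Extend the restriction of $V$ to $J$ to a convex function on $\mathbb Z$, with slope $-\Gamma$ on the left and $\Gamma$ on the right. Here $\Gamma$ is chosen larger than $\max u-\min u$ and all $|e_j|$. For a coset $m_0+\langle\omega\rangle$, consider the matrix

$$A_{ik}=u(m_0+k\omega)-V_{k-i},\qquad 0\le i<p,\quad j_0\le k<j_1+p.$$

By the choice of $\Gamma$, the maximum of row $i$ is $u'(m_0+i\omega)$. Convexity gives $A_{ik}+A_{i+1,k+1}\ge A_{i,k+1}+A_{i+1,k}$. The row maxima of such a matrix can be found in time linear in its number of rows and columns (Aggarwal et al. [2]). This takes $O(p)$ time for each of the $a/p$ cosets. ■

**Lemma 4.2** *In the sorted order the coefficients $\beta^q$ are non-increasing. Let $L$ consist of $S$ and the items lifted so far, let $\beta$ be the coefficient of the next item, and let $R_\ell$ be the set of the next $\ell$ items. Then all items of $R_\ell$ receive coefficient $\beta$ if and only if $I(L\cup R_\ell)$, with coefficient $\beta$ on $R_\ell$, is valid.*

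**Proof.** By Lemma 2.1(ii), adding items does not decrease $t_L$. The first statement therefore follows from Lemma 2.1(iv).

In the second statement, validity is clearly necessary. If it holds, then $I(L\cup R_j)$ is valid for every $j\le\ell$. By induction on $j$, the $j$-th item receives a coefficient of at least $\beta$. By the first statement, it receives exactly $\beta$. ■

**Theorem 4.1** *A uniform start inequality can be maximally lifted in sorted order in $O(n\log n+a^2)$ time.*

**Proof.** Sort the items, and compute $u_S$ from $u_\emptyset$ by (6) and Lemma 4.1. The fixed items form at most $a+1$ runs of equal coefficients. The coefficient $\beta$ of the next run is read from the table.

By Lemmas 2.1 and 4.2, the run has length at least $\ell$ if and only if, for $1\le j\le\ell$, the sum of the $j$ smallest residual demands in $R_\ell$ exceeds $t_L(j\beta-1)$. This test takes $O(\ell)$ time. Doubling and bisection thus determine a run of length $\ell$ in $O(\ell\log(\ell+1))$ time. Lemma 4.1 adds the run to the table in $O(a+\ell)$ time. Summing over the runs gives the bound. ■

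### 4.2 An Exchange Property

To go below $a^2$, we must avoid updating the whole table after every run. We show that most items matter only in small combinations. Exchange arguments based on additive combinatorics have been used for the knapsack problem by Chen et al. [12], Bringmann [8] and Jin [17]. We need a version for cyclic groups.

We use the following form of Kneser's theorem [19]. Let $A$ be a non-empty subset of a finite abelian group, let $rA$ be its $r$-fold sumset, and let $G_0=\{z:z+rA=rA\}$. Then

$$|rA|\ge r|A+G_0|-(r-1)|G_0|.$$

**Lemma 4.3** *Let $g$ be a positive integer with $6g^3\le a$, and let $C\subseteq\mathbb Z_a$ with $|C|\ge2a/g+1$. Then*

*(i). some non-empty subset of $C$ has sum zero;*

*(ii). every sequence of $13g$ elements of $\mathbb Z_a$ has a subsequence $E$ with the same sum as some set $C'\subseteq C$ with $2|C'|<|E|$.*

**Proof.** A pair is a two-element subset of $C$. Distinct pairs with the same sum are disjoint. Let $Z$ be the set of elements that are the sum of at least $|C|(|C|-1)/(4a)$ pairs. At least half of all pairs have their sum in $Z$, and no element is the sum of more than $|C|/2$ pairs. Hence

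$$|Z|\ge(|C|-1)/2\ge a/g.$$

Each element of $Z$ is the sum of more than $a/g^2\ge6g$ pairs. So any sequence of at most $3g+1$ elements of $Z$, with repetitions allowed, can be represented by mutually disjoint pairs. Indeed, the pairs chosen earlier meet at most $6g$ of the pairs for the next element.

Let $G$ be the subgroup generated by $Z$. Put $A=Z\cup\{0\}$ and $r=\lceil2|G|/|Z|\rceil$, so that $r\le3|G|/|Z|\le3g$. Let $G_0$ be as in Kneser's theorem. If $A\not\subseteq G_0$, then $|A+G_0|\ge2|G_0|$, and therefore $|rA|>r|A+G_0|/2\ge|G|$. This is impossible. Hence $A\subseteq G_0$, so $G\subseteq G_0$ and $rA=G$. Every element of $G$ is thus a sum of at most $r$ elements of $Z$, and hence the sum of a subset of $C$ with at most $2r$ elements.

For (i), take $z\in Z$ and write $-z$ as a sum of at most $r$ elements of $Z$. Represent $z$ and these elements by disjoint pairs.

For (ii), let $i=a/|G|$ be the index of $G$. Then $i(4r+1)\le13a/|Z|\le13g$. Two of the $i+1$ prefix sums of lengths $0,4r+1,\dots,i(4r+1)$ lie in the same coset of $G$. The terms between them form a subsequence $E$ with $|E|\ge4r+1$ whose sum is in $G$. ■

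Fix $g$ as in Lemma 4.3 and put $\sigma=\lceil2a/g\rceil+1$. Let $R$ be a set of fixed items with assigned coefficients in $\{0,\dots,a\}$. These coefficients need not give a valid inequality.

The *cost* of $q\in R$ is $\kappa^q=|e^q|\le1$. Its *weight* $\omega^q\in\mathbb Z_a$ is $\beta^q$ if $e^q\ge0$, and $-\beta^q$ otherwise. Let $P=\{q\in R:e^q<0\}$. Replacing $T$ in (6) by its symmetric difference with $P$ gives

$$u_{S\cup R}(m)=F_R(m+\beta(P))-e(P),\qquad F_R(m):=\max_{T\subseteq R}\{u_S(m+\omega(T))-\kappa(T)\}. \tag{7}$$

The numbers $a\lambda\kappa^q$ are integers. Item $q$ is in *class* $0$ if $\kappa^q=0$, and in class $j\ge1$ if $2^{j-1}\le a\lambda\kappa^q<2^j$. There are at most $\nu=\lfloor\log_2(a\lambda)\rfloor+2$ classes. A class is *saturated* if its items in $R$ have at least $2\sigma$ distinct weights.

**Lemma 4.4** *For every $m$, the maximum $F_R(m)$ is attained by a set with fewer than $13g$ items from each saturated class.*

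**Proof.** Let $T$ be an optimal set of minimum cardinality. In a saturated class, select $2\sigma$ items with distinct weights. If $\sigma$ of them were in $T$, Lemma 4.3(i) would give a non-empty subset of $T$ of weight zero, which could be deleted. So $\sigma$ of them lie outside $T$.

Suppose that $T$ contains $13g$ items of the class. By Lemma 4.3(ii), a set $E$ of these has the same weight as a set $C'$ of selected items outside $T$, with $2|C'|<|E|$. No cost in a class exceeds twice another, so $\kappa(C')\le\kappa(E)$. Then $(T\setminus E)\cup C'$ is a smaller optimal set, a contradiction. ■

### 4.3 A Subquadratic Algorithm

The $(\min,+)$-convolution of two sequences $(A_i)$ and $(B_j)$ has the entries $\min_{i+j=k}(A_i+B_j)$. We call $\xi\in[1,2]$ a *convolution exponent* if it can be computed in $O(N^\xi)$ time for integer sequences of length $N$ whose entries are bounded in absolute value by any fixed polynomial in $N$.

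**Theorem 4.2** *Let $\xi$ be a convolution exponent. For polynomially bounded data, a uniform start inequality can be maximally lifted in sorted order in $\tilde O(n+a^{(8+\xi)/5})$ time. The algorithm is deterministic if the convolution algorithm is.*

**Proof.** If $a<\max\{89,\sqrt n\}$, apply Theorem 4.1. Otherwise put

$$g=\lfloor a^{(2-\xi)/5}\rfloor,\qquad k=13g\nu,\qquad B=\lceil a/g^4\rceil.$$

Then $6g^3\le a$, $g^4\le a$ and $\nu=O(\log n)$. Sort the items and compute $u_S$ as before.

*Groups and windows.* A *group* consists of all fixed items with the same lifting coefficient, the same class and the same sign of $e^q$, where zero counts as positive. Within a run of equal coefficients $e^q$ is non-increasing, so the items of a group are consecutive and sorted by cost. They all have the same weight. There are at most $2\nu(a+1)$ groups.

A group is *late* if its class is saturated by the items that precede the group, and *early* otherwise. At most four groups of a class share a weight. Hence there are at most $8\sigma\nu=\tilde O(a/g)$ early groups.

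Divide $\{0,\dots,a\}$ into $O(g^4)$ *windows* of at most $B$ consecutive integers. The coefficients are non-increasing, so each window is entered at most once. For the current window, choose an element $\beta_0$ of it and let

$$\Omega=\{j\beta_0+i\bmod a:\ |j|\le k,\ |i|\le kB\}.$$

Then $|\Omega|=O(k^2B)$. Every set of at most $k$ items with coefficients in the window has its weight in $\Omega$.

Let $R$ be the set of items lifted so far. Call $T\subseteq R$ *short* if it has at most $k$ items from late groups, each of them among the $k$ cheapest of its group (with ties broken in a fixed way). Subsets of short sets are short. Every value $F_R(m)$ is attained by a short set: take the set of Lemma 4.4, and replace its items in each late group by equally many cheapest ones.

*The two arrays.* Let $R'$ consist of the items of $R$ in late groups of the current window, and let $R''=R\setminus R'$. We keep arrays $F$ and $H$ on $\mathbb Z_a$, with $H=\infty$ outside $\Omega$, that satisfy the following.

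(a) $F(m)=u_S(m+\omega(T))-\kappa(T)$ for some $T\subseteq R''$, and $F(m)$ is at least this expression for every short $T\subseteq R''$.

(b) Every finite $H(z)$ is the cost of some subset of $R'$ of weight $z$, and $H(\omega(T))\le\kappa(T)$ for every short $T\subseteq R'$.

Since $R'$ and $R''$ are disjoint, and a short set attains $F_R(m)$, these conditions imply

$$F_R(m)=\max_{z\in\Omega}\{F(m+z)-H(z)\}. \tag{8}$$

We also keep $\beta(P)$, $e(P)$ and the set of weights seen in each class. By (7) and (8), any single value of $t_{S\cup R}$ can be computed in $O(|\Omega|)$ time.

Initially $F=u_S$, $H(0)=0$ and $H=\infty$ elsewhere. There are three updates.

- An early group of $\ell$ items is added to $F$ by Lemma 4.1, using its common weight and its costs. This preserves (a) and takes $O(a+\ell)$ time.
- For a late group of $\ell$ items, take its $\min\{k,\ell\}$ cheapest items $q$ in turn. For each, replace $H(z)$ by $\min\{H(z),H(z-\omega^q)+\kappa^q\}$, simultaneously for all $z\in\Omega$. This preserves (b), because all subsets of a short subset of $R'$ have their weight in $\Omega$. It takes $O(\ell+k|\Omega|)$ time.
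- When the window changes, replace $F$ by $F_R$, reset $H$ and list the new set $\Omega$. Then (a) and (b) hold again.

In the third update, all values (8) are obtained from one convolution of length $O(a)$: repeat $-F$ twice, reverse $H$, multiply by $a\lambda$, and replace $\infty$ by a sufficiently large number. As $-1<u_S<1$ and all costs are at most one, the entries can be taken to be integers of absolute value $O(na\lambda)$. This is polynomial in $a$, because $a\ge\sqrt n$.

*Finding the next group.* Determine the coefficient $\beta$ of the next item by bisection, using Lemma 2.1(iv), and change the window if necessary. The class and sign of the next group are now known, and so is whether it is early or late.

By Lemma 4.2, the group is the longest initial segment $R_\ell$ of the remaining items such that, with coefficient $\beta$, all its items have that class and sign and $I(S\cup R\cup R_\ell)$ is valid. To test validity, add $R_\ell$ as a group, evaluate $t_{S\cup R\cup R_\ell}(-1)$, and undo the changes. This is correct because neither Lemma 4.4 nor (8) requires valid coefficients. Doubling and bisection need $O(\log n)$ tests, each with $\ell$ at most twice the size of the group. Afterwards the group is added permanently.

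*Running time.* The terms proportional to group sizes add up to $\tilde O(n)$. The remaining work on early groups is $\tilde O(a^2/g)$. All evaluations of (8) and all updates of $H$ together take

$$\tilde O(ak|\Omega|)=\tilde O(ag^3B)=\tilde O(a^2/g)$$

time. The window changes take $\tilde O(g^4a^\xi)$ time. Both $a^2/g$ and $g^4a^\xi$ are $O(a^{(8+\xi)/5})$. ■

Alman and Vassilevska Williams [3, Theorem 22] compute the $(\min,+)$-product of two $N\times N$ matrices with polynomially bounded integer entries deterministically in $O(N^{2.99949})$ time. A convolution of length $N$ reduces to $O(\sqrt N)$ such products of order $O(\sqrt N)$, with $O(N^{3/2})$ additional work (Bremner et al. [7]). Thus $\xi=1.999745$ is a convolution exponent, and $(8+\xi)/5=1.999949$. Together with Lemma 3.1 this gives the following.

**Corollary 4.1** *A lower convex envelope inequality that defines a facet of $conv(X(Q^0,Q^1))$ can be lifted to a facet of $conv(X)$ in $O(n\log n+\min\{|S|,\lambda\}^2)$ time. For polynomially bounded data, this can also be done deterministically in $O(n^{1.99995})$ time.*

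Other subquadratic convolution algorithms have appeared since [3], for instance the randomized one of Chan et al. [10]. Any smaller convolution exponent improves the bound through Theorem 4.2.

## 5 Lower Bounds for Lifting

This section shows that Theorems 2.1 and 3.1 are conditionally optimal, and that a subquadratic convolution algorithm is unavoidable in Corollary 4.1. Both results use one construction, which starts from the following problem.

KNAPSACK
INSTANCE: Positive integers $h$ and $\theta$, and a set $J$ of items with integer sizes $1\le w^i\le h$ and integer values $v^i\ge0$.
QUESTION: Is there a *good* set, that is, a set $J'\subseteq J$ with $w(J')\le h$ and $v(J')\ge\theta$?

Put

$$M=\theta+v(J),\qquad\Lambda=(h+1)M,\qquad a=2h,\qquad\lambda=a\Lambda.$$

In units of $1/\lambda$, let $S$ consist of one special item of demand $\theta$, $h$ light items of demand $\Lambda-M$, and $h$ heavy items of demand $\Lambda+M$. Let $Q^1=\emptyset$ and $Q^0=J$, where $i\in J$ has demand $(\Lambda+M)w^i-v^i$ in the same units. Then all $d^q$ lie in $(0,1)$.

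We have $d(S)=1+\theta/\lambda$, and every demand in $S$ is at least $\theta/\lambda$. So $S$, which has $a+1$ items, is a minimal cover for $x=1$, and

$$ax\ge\sum_{q\in S}f^q \tag{9}$$

is a lower convex envelope inequality. It defines a facet of $conv(X(Q^0,\emptyset))$, since it is tight at the origin and at the $|S|$ points with $x=1$ that omit one item of $S$.

**Lemma 5.1** *Let $R\subseteq J$, fix the variables of $J\setminus R$ at zero, and consider $ax\ge\sum_{q\in S}f^q+\sum_{i\in R}\beta^if^i$.*

*(i). If the inequality is valid, then $\beta^i\le w^i$ for all $i\in R$.*

*(ii). Let $A\subseteq R$, with $\beta^i=w^i$ on $A$ and $\beta^i=w^i-1$ on $R\setminus A$. Then the inequality is valid if and only if $A$ contains no good set.*

*Both statements remain true if validity is required only for points with $x=1$.*

**Proof.** Item $i$, all light items and $h-w^i$ heavy items have total demand $1-v^i/\lambda$. They fit with $x=1$, which proves (i).

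If $J'\subseteq A$ is good, select $J'$, the special item, all light items and $h-w(J')$ heavy items. The total demand is $1+(\theta-v(J'))/\lambda\le1$, and the right-hand side is $a+1$. So the inequality is violated at a point with $x=1$.

Conversely, consider any violating point. Let it select $\chi\in\{0,1\}$ special items, $l$ light items, $u$ heavy items and the set $J'\subseteq R$. Put $\eta=u+w(J')$. Violation and feasibility read

$$\chi+l+\eta-|J'\setminus A|\ge ax+1, \tag{10}$$

$$\chi\theta+\Lambda(l+\eta)+M(\eta-l)-v(J')\le\Lambda ax. \tag{11}$$

As $M\eta\ge v(J')$ and $Ml<\Lambda$, inequality (11) implies $l+\eta\le ax$. By (10), then, $\chi=1$, $l+\eta=ax$ and $J'\subseteq A$. Now (11) becomes

$$\theta+M(\eta-l)\le v(J').$$

Since $v(J')<M$, we get $\eta\le l\le h$. The special item is selected, so $x\ge1$ and $l+\eta\ge2h$. Therefore $\eta=l=h$. It follows that $w(J')\le h$ and $v(J')\ge\theta$. ■

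Lifting coefficients are integers, so the lemma describes maximal lifting of (9) completely. Start with $A=\emptyset$. If $A\cup\{i\}$ contains no good set, the next item $i$ is *accepted*: it receives coefficient $w^i$ and joins $A$. Otherwise it is *rejected* and receives $w^i-1$.

The hypothesis $\forall\exists$-SETH is a strengthening of the Strong Exponential Time Hypothesis. It concerns $k$-CNF formulas on $N$ variables, of which the first $\lceil\alpha N\rceil$ are universally and the others existentially quantified. It states that there are no $\alpha\in(0,1)$ and $\varepsilon>0$ such that, for every $k$, these formulas can be decided in $O(2^{(1-\varepsilon)N})$ time. We use it through the following problem.

AND SUBSET SUM
INSTANCE: Sets $Z_1,\dots,Z_N$ of positive integers and targets $\tau_1,\dots,\tau_N$.
QUESTION: Does every $Z_j$ have a subset with sum $\tau_j$?

Abboud et al. [1, Theorem 3] prove that, under $\forall\exists$-SETH, there are no $\varepsilon',\delta>0$ for which instances with $|Z_j|=O(N^{\varepsilon'})$ and $\tau_j=O(N^\delta)$ can be solved in $O(N^{1+\delta-\varepsilon'})$ time.

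**Theorem 5.1** *Assume $\forall\exists$-SETH, and let $0<\gamma\le1$ and $\varepsilon>0$. Then maximal lifting of lower convex envelope inequalities in a prescribed order cannot be performed in $O((na)^{1-\varepsilon})$ time. This holds even for facet defining inequalities with $Q^1=\emptyset$, $a=|S|-1=\Theta(n^\gamma)$ and polynomially bounded data.*

**Proof.** Put $\varepsilon'=\min\{\varepsilon,\gamma\}/2$ and $\delta=\gamma(1+\varepsilon')$. Take an instance of AND SUBSET SUM with these parameters, and delete from each $Z_j$ the numbers above $\tau_j$. Choose $h=\Theta(N^\delta)$ larger than all targets, and let $\theta=Nh+1$.

For $j=1,\dots,N$ in turn, list a *number item* of size $z$ and value $jz$ for each $z\in Z_j$, followed by a *test item* of size $h-\tau_j$ and value $\theta-j\tau_j$. Append items of size one and value zero, so that the construction above has $n=\Theta(N^{1+\varepsilon'})$. This list is the set $J$ and the lifting order. We have $a=\Theta(n^\gamma)$, and the data are polynomially bounded.

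Number items of total size at most $h$ have total value at most $Nh<\theta$. Hence all number items are accepted as long as no test item has been accepted. In that situation, test item $j$ is rejected if and only if some number items from $Z_1,\dots,Z_j$ have total size at most $\tau_j$ and total value at least $j\tau_j$. The value of such an item is at most $j$ times its size, with equality only for items from $Z_j$. So test item $j$ is rejected if and only if $Z_j$ has a subset with sum $\tau_j$.

Thus the answer is affirmative if and only if all test items are rejected. A lifting algorithm with the stated running time would decide this in time

$$O\big(N^{1+\varepsilon'}+N^{(1+\varepsilon'+\delta)(1-\varepsilon)}\big)=O(N^{1+\delta-\varepsilon'}),$$

since $2\varepsilon'\le\delta$ and $2\varepsilon'\le\varepsilon$. This contradicts the result of [1]. ■

The next result needs no hypothesis. It applies to every order, and also to simultaneous lifting.

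**Proposition 5.1** *Suppose that an algorithm, given a facet defining lower convex envelope inequality with $Q^1=\emptyset$ and polynomially bounded data, finds in time $\mathcal T(n)$ coefficients for $Q^0$ that turn it into a facet of $conv(X)$. Then* KNAPSACK*, with values and threshold polynomial in $|J|+h$, can be solved in $O(|J|+h)+\mathcal T(|J|+2h+1)$ time.*

**Proof.** Apply the algorithm to (9), and let $\beta$ be its output. If there is a good set, then $\beta\ne w$ by Lemma 5.1(ii). If there is none, the coefficients $w$ are valid, and $\beta\le w$ by Lemma 5.1(i). If $\beta^i<w^i$ for some $i$, every tight point would then have $f^i=0$. This is impossible for a facet of the full-dimensional polyhedron $conv(X)$ in which $x$ has a non-zero coefficient. Hence $\beta=w$ if and only if there is no good set. ■

By the reductions of Cygan et al. [14, Theorem 2], an $O((|J|+h)^{2-\varepsilon})$ algorithm for KNAPSACK yields a convolution exponent below two. So every $O(n^{2-\varepsilon})$ algorithm for the task of Corollary 4.1 gives a subquadratic convolution algorithm.

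## 6 Lifting of Knapsack Inequalities

We finally consider the ordinary knapsack set $\{f\in\{0,1\}^n:\sum_qw^qf^q\le h\}$, with integers $1\le w^q\le h$. Let $S$ be a minimal cover and $r=|S|-1$. Sequential up-lifting of $\sum_{q\in S}f^q\le r$ yields a facet of the knapsack polytope and takes $O(n|S|)$ time in any order (Zemel [22]).

**Theorem 6.1** *Sequential up-lifting of a minimal cover inequality has the following complexity.*

*(i). In order of non-increasing sizes it can be performed in $O(n\log n+|S|^2)$ time. If $h\le n^{O(1)}$, it can be performed in $\tilde O(n+|S|^{(8+\xi)/5})$ time for every convolution exponent $\xi$.*

*(ii). Under $\forall\exists$-SETH there is no $\varepsilon>0$ for which it can be performed in a prescribed order in $O((n|S|)^{1-\varepsilon})$ time, even if $h\le n^{O(1)}$.*

**Proof.** For (i), give item $q$ the demand $w^q/(2h)$. Add an item of demand $1/2$ to $Q^1$ and never release it. The capacity constraint becomes $\sum_qw^qf^q\le(2x-1)h$. We claim that, for non-negative integers $\pi^q$, the inequality $\sum_q\pi^qf^q\le r$ is valid for the knapsack set if and only if

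$$\sum_q\pi^qf^q\le r+4r(x-1) \tag{12}$$

is valid for this edge capacity set. Setting $x=1$ proves one direction.

For the other, assume that the knapsack inequality is valid. Every item fits on its own, so $\pi^q\le r$. Suppose that a solution with capacity $x\ge1$ and item set $T$ violates (12), so that $\pi(T)\ge r+1+2r(2x-2)$. An inclusion-minimal subset with coefficient sum at least $r+1$ has coefficient sum at most $2r$. By repeatedly removing such subsets, we find $2x-1$ disjoint subsets of $T$, each with coefficient sum at least $r+1$. Each has size greater than $h$. Hence $w(T)>(2x-1)h$, a contradiction.

In particular, $4rx\ge\sum_{q\in S}f^q+3r$ is a uniform start inequality with $a=4r$. In both models the next lifting coefficient is the largest non-negative integer that preserves validity, so the two lifting processes produce the same coefficients. The residual demands are $w^q/(2h)$, and (i) follows from Theorems 4.1 and 4.2.

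For (ii), fix $x=1$ in the construction of Section 5. Then (9) is the cover inequality of $S$. By the last statement of Lemma 5.1, the proof of Theorem 5.1 applies unchanged. ■

## 7 Concluding Remarks

Lifting a lower convex envelope inequality in a prescribed order takes $O(n^2)$ time, and the exponent is best possible under $\forall\exists$-SETH. For polynomially bounded data the sorted order has a smaller exponent. It remains open whether this exponent can be made equal to that of $(\min,+)$-convolution, since Theorem 4.2 retains only one fifth of the saving.

The algorithm of Theorem 2.1 uses one short table and appears suitable for branch-and-cut, although we have not tested it. The subquadratic algorithm is of theoretical interest. Our results on the edge capacity polytope assume one capacity size and a start inequality that already contains the capacity variable. They do not address the choice of $Q^0$, $Q^1$ and the order so as to maximize the violation at a fractional point.
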